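# THE EXACT WORST-CASE COST OF WEIGHTED LEAST-SQUARES CROSS-VALIDATION FOR GAUSSIAN KERNEL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighted least-squares cross-validation is meant to improve on ordinary cross-validation for "easy-to-estimate" densities at no cost for "hard-to-estimate" ones. For the Gaussian kernel we determine this cost over all square integrable densities. For a fixed weight $0<\gamma<1$, the worst-case ratio of the risk to the best mean integrated square error converges to an explicit constant $C(\gamma)>1$. This constant is smaller than the factor $1/\gamma$ found in oracle inequalities for over-penalised criteria. For Tenreiro's automatic weight, based on two-stage plug-in estimators, the worst-case ratio diverges, with exact order $n^{4/63}(\log n)^{-8/27}$. This order is attained on a sequence of normal mixtures. Adding pilot stages does not remove the divergence, whereas using one stage, or truncating the plug-in estimate, does.

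**Keywords:** Kernel density estimation; bandwidth selection; cross-validation; over-penalisation; oracle inequality.

**AMS Subject Classification (2010):** 62G07, 62G20.

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ with density $f$ on $\mathbb R$, consider the kernel estimator
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),$$
where $\alpha_h=\alpha(\cdot/h)/h$. Throughout, $K$ is the standard Gaussian density and $f$ belongs to the set $\mathcal F$ of all square integrable densities. We write $R(\alpha)=\int\alpha^2$, $\mathrm{ISE}(h)=R(f_{n,h}-f)$ and $\mathrm{MISE}(h)=\mathrm E\,\mathrm{ISE}(h)$.

Least-squares cross-validation (Rudemo, 1982, Bowman, 1984) selects an asymptotically optimal $h$ for every bounded density (Stone, 1984), but it is noisy. Plug-in rules are steadier, but they can miss fine structure (Loader, 1999). As a compromise, and following an idea of Hart (1985), Tenreiro (2015) proposed the bandwidth $\hat h_\gamma$ that minimises, over $h>0$,
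$$\mathrm{CV}_\gamma(h)=\frac{R(K)}{nh}+\frac{\gamma}{n(n-1)}\sum_{i\ne j}L_h(X_i-X_j),\qquad L=(1-n^{-1})K*K-2K.\tag{1}$$
Here $0<\gamma\le1$, and $\gamma=1$ gives ordinary cross-validation. He developed the asymptotic theory for a fixed smooth density and constructed an automatic version $\hat h_{\rm WCV}$, with an estimated weight. In his simulations it improves on ordinary cross-validation for easy densities and keeps up with it for hard ones.

We ask how far this last property can be turned into a theorem. For a selector $\hat h$ and $p\ge1$, put
$$\mathcal R_p(\hat h;f)=\frac{\|\mathrm{ISE}(\hat h)\|_p}{\inf_{h>0}\mathrm{MISE}(h)},$$
where $\|Y\|_p=(\mathrm E|Y|^p)^{1/p}$. The choice $p=1$ gives the usual risk, and $p=2$ gives the measure used in Tenreiro's simulations. We call $\hat h$ *uniformly efficient* if $\sup_{f\in\mathcal F}\mathcal R_p(\hat h;f)\to1$ for every $p$.

The criterion $\mathrm{CV}_\gamma/\gamma$ inflates the variance term by the factor $1/\gamma$. For such over-penalised criteria, oracle inequalities with leading constant $1/\gamma$ are known for bounded densities. See Arlot and Lerasle (2016, Theorem 5) for projection estimators, and Lacour et al. (2017) for a closely related kernel criterion. In the other direction, Arlot (2008) showed in a regression example that $V$-fold cross-validation, which also over-penalises, loses a constant factor. We know of no earlier determination of the exact constant for a kernel estimator, and of no worst-case analysis of $\hat h_{\rm WCV}$.

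Section 2 gives the exact constant. It is attained asymptotically by a normal density modulated at a single frequency. The loss is of first order in $1-\gamma$, although it is only of second order for each smooth density. Section 3 shows that $\hat h_{\rm WCV}$ is not uniformly efficient, finds the exact order of its worst-case loss, and gives two remedies. The proofs are in Section 4.

## 2. Worst-case behaviour of $\hat h_\gamma$

Suppose that the observations are distinct and $\gamma\ge1/n$. Then $\mathrm{CV}_\gamma(h)$ tends to $+\infty$ as $h\to0$, and to $0$ from below as $h\to\infty$. Its minimum is therefore attained and negative. Any measurable choice of minimiser may be used.

Define
$$k(u)=e^{-u^2/2},\qquad b(u)=\{1-k(u)\}^2,\qquad \kappa=\max_{u>0}u\{1-b(u)\}=0.8839\ldots$$
The maximum is attained only at $u_*=1.209\ldots$, where $x=u_*^2/2$ is the unique positive root of $4x=1+(1-e^{-x})^{-1}$. Put $a_*=1-b(u_*)=\kappa/u_*=0.730\ldots$ and
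$$C(\gamma)=\Big[\min_{u>0}\Big\{\frac{\gamma\kappa}{u}+b(u)\Big\}\Big]^{-1},\qquad 0<\gamma\le1.\tag{2}$$
We shall see that $C(1)=1$, that $C(\gamma)>1$ for $\gamma<1$, and that
$$0.88\,\gamma^{-4/5}\le C(\gamma)\le\gamma^{-4/5},\tag{3}$$
$$C(\gamma)=1+\{a_*+o(1)\}(1-\gamma)\quad\text{as }\gamma\to1.\tag{4}$$

The upper bound holds for all weights simultaneously, so it also covers weights that depend on the data.

**Theorem 1.** *For each $f\in\mathcal F$ there are random variables $\Delta_n\ge0$ such that, with probability one,*
$$\mathrm{ISE}(\hat h_\gamma)\le C(\gamma)(1+\Delta_n)\inf_{h>0}\mathrm{MISE}(h)\quad\text{for all }\gamma\in[1/n,1].$$
*For every $p\ge1$ they satisfy $\sup_{f\in\mathcal F}\|\Delta_n\|_p=O(n^{-1/10})$.*

The constant cannot be lowered, even for a single fixed density.

**Theorem 2.** *Let $p\ge1$.*

*a) If the weights $\gamma_n\in(0,1]$ are deterministic and $n\gamma_n\to\infty$, then*
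$$\frac{1}{C(\gamma_n)}\sup_{f\in\mathcal F}\mathcal R_p(\hat h_{\gamma_n};f)\to1 .$$
*The same holds if the supremum is restricted to the densities proportional to $K(x)\{1+\cos(Tx)\}$, $T>0$.*

*b) Let $f_*$ be the density proportional to*
$$K(x)\Big\{1+\sum_{j\ge1}j!\,e^{-2\,j!}\cos(e^{j!}x)\Big\}.$$
*It is bounded, and its derivative is Hölder continuous of every order less than one. For every fixed $\gamma\in(0,1]$ and for samples from $f_*$,*
$$\limsup_n\mathcal R_p(\hat h_\gamma;f_*)=C(\gamma),\qquad \limsup_n\frac{\mathrm{ISE}(\hat h_\gamma)}{\inf_h\mathrm{ISE}(h)}=C(\gamma)\quad a.s.$$

For comparison, suppose that $f$ has continuous, bounded and integrable derivatives up to order two. Theorem 1 and Proposition 2 of Tenreiro (2015) then give
$$\frac{\mathrm{MISE}(\hat h_\gamma)}{\inf_h\mathrm{MISE}(h)}\xrightarrow{a.s.}\frac{1+4\gamma}{5\gamma^{4/5}}=1+O\big((1-\gamma)^2\big).$$
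Part b) shows that this mild loss is replaced by the worst possible one just below two derivatives. Table 1 shows the size of the difference.

| $\gamma$ | 0.9 | 0.8 | 0.7 | 0.6 | 0.5 |
|---|---|---|---|---|---|
| Smooth density | 1.001 | 1.004 | 1.011 | 1.023 | 1.045 |
| Worst case, $C(\gamma)$ | 1.080 | 1.179 | 1.302 | 1.461 | 1.677 |
| Usual bound, $1/\gamma$ | 1.111 | 1.250 | 1.429 | 1.667 | 2.000 |

TABLE 1. *Asymptotic risk ratios for a fixed weight.*

The same constant governs leave-$(n-m)$-out cross-validation. If $m/n\to\gamma>0$, its worst-case ratio also converges to $C(\gamma)$, as we verify after the proof of Theorem 2.

## 3. The automatic weighted cross-validation bandwidth

Tenreiro's weight depends on an estimate of $\theta(f)=R(f)R(f'')^{-1/5}$. We recall its construction, allowing any fixed number $\ell\ge1$ of stages. For even $s$, let
$$\hat\psi_s(g)=\frac1{n^2}\sum_{i,j}(K_g)^{(s)}(X_i-X_j)$$
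be the estimator of Jones and Sheather (1991). Let $\hat\sigma$ be the smaller of the sample standard deviation and the sample interquartile range divided by $1.34$.

For $r=0$ and, separately, for $r=4$, start at $s=r+2\ell$ from the normal reference value
$$|\tilde\psi_s|=\frac{s!}{(2\hat\sigma)^{s+1}(s/2)!\sqrt\pi}.$$
Then compute, for $s=r+2\ell-2,\,r+2\ell-4,\dots,r$,
$$g_s=\Big(\frac{s!}{2^{(s-1)/2}(s/2)!\sqrt\pi\;n\,|\tilde\psi_{s+2}|}\Big)^{1/(s+3)},\qquad\tilde\psi_s=\hat\psi_s(g_s).\tag{5}$$
The final values of the two recursions give $\hat\theta=\tilde\psi_0\tilde\psi_4^{-1/5}$. The weight is $\hat\gamma=\hat\eta^5$, where $\hat\eta$ is the positive root of
$$c_Kn^{-1/5}\hat\theta\,\eta^9+\eta-1=0\tag{6}$$
and $c_K>0$ is a constant depending only on $K$.

We write $\hat h_{\rm WCV}^{(\ell)}$ for the bandwidth with weight $\max(\hat\gamma,1/n)$. The maximum ensures that a minimiser exists. By Theorem 3 below, it has no effect for $\ell\le2$ and large $n$. Tenreiro's selector is $\hat h_{\rm WCV}=\hat h^{(2)}_{\rm WCV}$.

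We first bound $\hat\theta$ deterministically.

**Theorem 3.** *There are absolute constants $c$ and $n_0$ such that, for every sample of $n\ge n_0$ distinct points,*
$$\hat\theta\le c\,n^{4/21}\quad\text{if }\ell=1,\qquad\qquad \hat\theta\le c\,n^{12/35}(\log n)^{-2/3}\quad\text{if }\ell=2.$$

By (6), the critical size of $\hat\theta$ is $n^{1/5}$, and $4/21<1/5<12/35$. The second bound is attained, up to a constant and with probability tending to one, by samples from the normal mixture
$$f^{[n]}(x)=2^{-m^2}\sum_{j=0}^{m^2}\binom{m^2}{j}K_{1/n}\Big(x-\frac{2j-m^2}{m}\Big),\qquad m=\lceil\lambda n^{1/7}(\log n)^{1/2}\rceil,\tag{7}$$
where $\lambda$ is a large constant. This is a comb with a nearly normal envelope. Its teeth are just too close together to be seen by the pilots for $R(f'')$, but they are seen by the pilots for $R(f)$.

**Theorem 4.** *Let $p\ge1$.*

*a) For Tenreiro's selector there are constants $0<c_1<c_2$ such that, for large $n$,*
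$$c_1\frac{n^{4/63}}{(\log n)^{8/27}}\le\sup_{f\in\mathcal F}\mathcal R_p(\hat h_{\rm WCV};f)\le c_2\frac{n^{4/63}}{(\log n)^{8/27}}.$$

*b) For every fixed $\ell\ge2$ there are $\lambda,c>0$ such that, for samples from (7), with probability tending to one,*
$$\mathrm{ISE}(\hat h^{(\ell)}_{\rm WCV})\ge c\,\frac{n^{4/63}}{(\log n)^{8/27}}\,\inf_h\mathrm{MISE}(h).$$

*c) For $\ell=1$ we have $\sup_{f\in\mathcal F}\mathcal R_p(\hat h^{(1)}_{\rm WCV};f)\le1+O(n^{-1/105})$.*

*d) For any $\ell$, if $\hat\theta$ is replaced in (6) by $\min\{\hat\theta,(5/\pi^4)^{1/5}\}$, the worst-case ratio is at most $1+O(n^{-1/10})$.*

Thus the untruncated selector is uniformly efficient if and only if $\ell=1$. The failure comes from the weight, because ordinary cross-validation is efficient on the mixtures (7), by Theorem 1.

These mixtures change with $n$, and the divergence is slow. Theorem 4 is therefore compatible with Tenreiro's limit theorems and with his simulations. It shows that they cannot be made uniform in $f$ for his selector.

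The truncation in d) preserves those limit theorems. Since a characteristic function has modulus at most one, Parseval's identity gives
$$R(f'')\ge\frac1{2\pi}\int_{|t|\le\pi R(f)}t^4\,dt=\frac{\pi^4}{5}R(f)^5.$$
Hence $\theta(f)\le(5/\pi^4)^{1/5}$, and a strongly consistent estimator of $\theta(f)$ remains strongly consistent after truncation.

## 4. Proofs

We write $x\lesssim y$ if $x\le cy$, where $c$ may depend on $p$, $\ell$ and other fixed auxiliary quantities, but not on $f$, $n$, $h$, $\gamma$ or the sample. We write $x\asymp y$ if $x\lesssim y\lesssim x$. The sample size is always assumed to be large enough.

Let $\chi$ be the characteristic function of $f$, and put
$$V(h)=\frac{R(K)}{nh},\qquad B(h)=R(K_h*f-f)=\frac1{2\pi}\int b(th)|\chi(t)|^2dt,$$
$$M=V+B,\qquad M_\gamma=V/\gamma+B.$$
The function $B$ increases continuously and strictly from $0$ to $R(f)$.

We begin by reducing the problem to the deterministic function $M_\gamma$. For bounded densities, reductions of this kind go back to Stone (1984) and Nolan and Pollard (1987); see also Wegkamp (1999) and Dalelane (2005). We need one that is uniform over $\mathcal F$, so we include a proof. The first lemma uses the frequency splitting argument of Nash (1958).

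**Lemma 1.** *The function $Q(h)=h\|K_h*f\|_\infty\le1$ satisfies*
$$Q(h)^5\lesssim hB(h)\asymp\frac{B(h)}{nV(h)}.\tag{8}$$
*Every interval of length $h$ has probability $\lesssim Q(h)$.*

*Proof:* We have $k(u)\le2u^{-2}\{1-k(u)\}$. For any $\tau>0$, Fourier inversion and the Cauchy–Schwarz inequality therefore give
$$\|K_h*f\|_\infty\le\frac1{2\pi}\int k(th)|\chi(t)|dt\lesssim\tau+h^{-2}\tau^{-3/2}B(h)^{1/2}.$$
Take $\tau=\{B(h)/h^4\}^{1/5}$. The last assertion holds because $K$ is bounded below on $[-1,1]$. ■

Put $N=K*K$, and let $\mathcal A$ be the linear span of the functions $x^{2j}K(x)$ and $x^{2j}N(x)$, $j\ge0$. For $\alpha\in\mathcal A$, the Hoeffding decomposition reads
$$U_\alpha(h):=\frac1{n(n-1)}\sum_{i\ne j}\alpha_h(X_i-X_j)=\int(\alpha_h*f)f+2\Lambda_\alpha(h)+D_\alpha(h).$$
Here $\Lambda_\alpha(h)$ is the centred sample mean of $(\alpha_h*f)(X_i)$, and $D_\alpha(h)$ is a degenerate U-statistic.

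We use two moment inequalities, valid for $p\ge2$. For centred i.i.d. variables (Rosenthal, 1970),
$$\mathrm E\Big|\sum_iY_i\Big|^p\lesssim(n\mathrm EY_1^2)^{p/2}+n\mathrm E|Y_1|^p.$$
For a symmetric function $H$ with $\mathrm EH(x,X_1)=0$ for all $x$ (Ibragimov and Sharakhmetov, 1999; see also Giné et al., 2000),
$$\mathrm E\Big|\sum_{i\ne j}H(X_i,X_j)\Big|^p\lesssim n^p(\mathrm EH^2)^{p/2}+n^{1+p/2}\,\mathrm E\{\mathrm E(H^2\mid X_1)^{p/2}\}+n^2\mathrm E|H|^p,$$
where $H$ on the right stands for $H(X_1,X_2)$.

**Lemma 2.** *Let $\omega=\{\min(B,V)/M\}^{1/10}$, $\alpha\in\mathcal A$ and $p\ge2$. Then*
$$\|D_\alpha(h)\|_p\lesssim n^{-1/10}\omega(h)^{2/p}M(h).$$
*If $\int\alpha=0$, the same bound holds for $\Lambda_\alpha(h)$.*

*Proof:* We omit the argument $h$. By Lemma 1 and the rapid decay of $\alpha$, the kernel $H$ of $D_\alpha$ satisfies $|H|\lesssim1/h$ and $\sup_x\mathrm EH(x,X_1)^2\lesssim Q/h^2$. Put $s=VQ^{1/2}$. The second moment inequality gives
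$$\|D_\alpha\|_p\lesssim s+s^{2/p}(V/n)^{1-2/p}.$$
By (8), $s\lesssim n^{-1/10}V^{9/10}B^{1/10}\le n^{-1/10}\omega M$. This proves the first bound.

Now let $\int\alpha=0$. The Fourier transform of $\alpha$ is even and vanishes at zero, so its modulus is $\lesssim\{1-k(u)\}e^{-u^2/4}$. Hence $g=\alpha_h*f$ can be written as $K_{h/\sqrt2}*g_1$, with $R(g_1)\lesssim B$. By Jensen's inequality,
$$g^2\le K_{h/\sqrt2}*g_1^2\le\sqrt2\,K_h*g_1^2.$$
It follows that $\|g\|_\infty^2\lesssim B/h$ and $\mathrm Eg(X_1)^2\lesssim BQ/h$.

With $s^2=\mathrm Eg(X_1)^2/n$, Rosenthal's inequality gives
$$\|\Lambda_\alpha\|_p\lesssim s+s^{2/p}(\|g\|_\infty/n)^{1-2/p}.$$
Here $s\lesssim n^{-1/10}V^{2/5}B^{3/5}\le n^{-1/10}\omega M$ and $\|g\|_\infty/n\lesssim n^{-1/2}M$. ■

**Proposition 1.** *There are random variables $Z$ and $\varepsilon_n$, not depending on $h$, such that $\|\varepsilon_n\|_p\lesssim n^{-1/10}$ for every $p$ and, for all $h>0$,*
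$$|\mathrm{CV}_1(h)-Z-M(h)|\le\varepsilon_nM(h),\qquad|\mathrm{ISE}(h)-M(h)|\le\varepsilon_nM(h).$$
*Moreover, $0\le M(h)-\mathrm{MISE}(h)\lesssim n^{-1/5}M(h)$.*

*Proof:* With $G=N-2K$, direct expansion gives
$$\mathrm{CV}_1=M-R(f)+2\Lambda_G+D_G-U_N/n,$$
$$\mathrm{ISE}=M+2\Lambda_{N-K}+D_N-U_N/n.$$
Since $\|N_h*f\|_\infty\le Q/h$, both $\mathrm EU_N/n$ and $|\Lambda_N|/n$ are $\lesssim VQ\lesssim n^{-1/5}M$. This proves the assertion about MISE.

Let $h_*$ be the solution of $B(h)=V(h)$. The ratio $B(h)/V(h)$ is proportional to $hB(h)$, so
$$\omega(h)\le\min(h/h_*,h_*/h)^{1/10}.$$
For $s$ between $h$ and $h_*$, monotonicity of $B$ and $V$ gives $M(s)\le2M(h)$.

We have $h\,\partial_h\alpha_h=(\dot\alpha)_h$, where $\dot\alpha=-(x\alpha)'$ belongs to $\mathcal A$ and has integral zero. Thus, for $Y=\Lambda$ or $Y=D$,
$$\sup_{h>0}\frac{|Y_\alpha(h)-Y_\alpha(h_*)|}{M(h)}\le2\int_0^\infty\frac{|Y_{\dot\alpha}(s)|}{M(s)}\frac{ds}s.$$
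By Minkowski's inequality and Lemma 2, the right side has $L^p$ norm
$$\lesssim n^{-1/10}\int_0^\infty\omega(s)^{2/p}\,\frac{ds}s\lesssim n^{-1/10}.$$
Lemma 2 and the bound $M(h_*)\le2M(h)$ also control the values of $D_G$, $D_N$ and $\Lambda_{N-K}$ at $h_*$. The remaining value is absorbed in $Z=2\Lambda_G(h_*)-R(f)$. ■

Since $\mathrm{CV}_\gamma/\gamma=\mathrm{CV}_1+(1/\gamma-1)V$, Proposition 1 shows that, for all $\gamma\in[1/n,1]$ and $h>0$,
$$M_\gamma(\hat h_\gamma)-M_\gamma(h)\le\varepsilon_n\{M(\hat h_\gamma)+M(h)\}.\tag{9}$$
As $M\le M_\gamma$, on the event $\{\varepsilon_n<1\}$ we have in particular
$$M_\gamma(\hat h_\gamma)\le\frac{1+\varepsilon_n}{1-\varepsilon_n}\inf M_\gamma.\tag{10}$$
A crude bound is enough when $\varepsilon_n$ is large.

**Lemma 3.** *There is a random variable $W$, with $\|W\|_p\lesssim n^{16}$ for every $p$, such that $\mathrm{ISE}(\hat h_\gamma)\le W\inf M$ for all $\gamma\in[1/n,1]$.*

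*Proof:* The sum $\sum_{i\ne j}K((X_i-X_j)/h)$ increases with $h$. Let $\underline h$ be the value of $h$ at which it equals $(n-1)R(K)/2$. Since $\mathrm{CV}_\gamma(\hat h_\gamma)<0$ and $L\ge-2K$, we have $\hat h_\gamma\ge\underline h$. Also,
$$\mathrm{ISE}(h)\le R(K)/h+R(f),\qquad R(f)\le2B(h)+2R(K)/h\le2nM(h).$$
It therefore suffices to show that $\|1/(\underline hR(f))\|_p\lesssim n^{15}$.

Fix $h$, and call two observations close if their distance is at most $nh$. The pairs that are not close contribute at most $n^2K(n)=o(1)$ to the sum. So on $\{\underline h\le h\}$ there are at least $cn$ close pairs.

Let $J$ be the set of indices $j$ such that $X_j$ is close to some $X_i$ with $i<j$. No two observations with indices outside $J$ are close, so any point is close to at most two of them. Hence there are at most $|J|^2/2+2|J|$ close pairs. For any fixed $r$ and large $n$, it follows that $|J|\ge r$ on $\{\underline h\le h\}$.

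Given $X_1,\dots,X_{j-1}$, the probability that $j\in J$ is $\lesssim n^2Q(h)$. A union bound and (8) now yield
$$\mathrm P(\underline h\le h)\lesssim\{n^3Q(h)\}^r\lesssim\{n^{15}hR(f)\}^{r/5}.$$
Take $r>5p$ and integrate. ■

We turn to the deterministic problem, starting with the constant (2).

*Proof of (3) and (4):* By the definition of $\kappa$, we have $\kappa/u+b(u)\ge1$, with equality at $u_*$. Hence
$$\gamma\kappa/u+b(u)\ge1-(1-\gamma)\kappa/u,$$
again with equality at $u_*$. This shows that $C(1)=1$, that $C(\gamma)>1$ for $\gamma<1$, and that the minimum in (2) is attained at some $u_\gamma\le u_*$.

Concavity of $1-e^{-x}$ gives $b(sv)\ge s^4b(v)$ for $0<s\le1$. Substituting $u=\gamma^{1/5}v$ in (2), we get $C(\gamma)\le\gamma^{-4/5}$. The inequality $b(u)\le u^4/4$ gives $1/C(\gamma)\le\frac54(\gamma\kappa)^{4/5}$, which completes (3).

Finally,
$$1-\frac1{C(\gamma)}=\max_{u>0}\frac{u\{1-b(u)\}-\gamma\kappa}{u}.$$
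The numerator is at most $(1-\gamma)\kappa$, with equality at $u_*$. It is positive only on a set that shrinks to $u_*$ as $\gamma\to1$. This gives (4). ■

The next lemma is the key to the exact constant. It compares an arbitrary bias curve with the curves generated by a single frequency.

**Lemma 4.** *Fix $h_0>0$. For $w>0$, define $h(w)<h_0$, $z(w)\in(0,1)$ and $u(w)>0$ by*
$$V(h(w))=V(h_0)+w,\qquad z(w)=\frac{B(h(w))}{B(h_0)}=b(u(w)).$$
*Then $w\,u(w)$ is nondecreasing in $w$.*

*Proof:* Put $r=h(w)/h_0$, so that $w=V(h_0)(1-r)/r$. Let $\nu$ be the probability measure with density proportional to $b(th_0)|\chi(t)|^2$. For $t\ne0$, define $u_t(w)>0$ by
$$b(u_t(w))=\frac{b(th_0r)}{b(th_0)}.$$
Then $z(w)=\int b(u_t(w))\,d\nu(t)$.

We first treat a single $t$. With $q=t^2h_0^2/2$,
$$\frac{u_t(w)^2}2=-\log\frac{e^{-qr^2}-e^{-q}}{1-e^{-q}}=\int_0^{r^2}\frac{q\,dy}{1-e^{-q(1-y)}}.$$
In terms of the increasing function $\zeta(x)=x/(1-e^{-x})$, this becomes
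$$\frac{w^2u_t(w)^2}{2V(h_0)^2}=\int_0^1\frac{(1-r)^2}{1-r^2y}\,\zeta\big(q(1-r^2y)\big)\,dy.$$
Both factors of the integrand decrease with $r$. For the first, the logarithmic derivative is at most $-2/(1-r)+2r/(1-r^2)<0$. Hence $w\,u_t(w)$ increases with $w$.

Now let $w_1<w$ and $s=(w_1/w)^2$. We have $b(\sqrt s\,u)=\Psi(b(u))$, where
$$\Psi(z)=\{1-(1-\sqrt z)^s\}^2.$$
The power series of $1-(1-x)^s$ has nonnegative coefficients and no constant term. So $\Psi$ is a nonnegative combination of the powers $z^{j/2}$, $j\ge2$, and is convex. By the previous paragraph and Jensen's inequality,
$$z(w)\ge\int b\big(\sqrt s\,u_t(w_1)\big)d\nu(t)\ge\Psi(z(w_1))=b\big(\sqrt s\,u(w_1)\big).$$
Since $b$ is increasing, $w\,u(w)\ge w_1u(w_1)$. ■

**Proposition 2.** *Let $0<\gamma\le1$ and $0\le\varepsilon\le1/10$. Suppose that*
$$M_\gamma(h_0)-M_\gamma(h)\le\varepsilon\{M(h_0)+M(h)\}\quad\text{for all }h>0.$$
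*Then $M(h_0)\le(1+c\varepsilon)\,C(\gamma)\inf M$, where $c$ is an absolute constant.*

*Proof:* For $h\ge h_0$ we have $M(h_0)-M(h)\le M_\gamma(h_0)-M_\gamma(h)$. Hence $M(h_0)\le M(h)(1+\varepsilon)/(1-\varepsilon)$, which suffices because $C(\gamma)\ge1$.

For $h<h_0$, write $h=h(w)$ as in Lemma 4, and put $B_0=B(h_0)$ and $M_0=M(h_0)$. Then
$$M(h)=V(h_0)+w+B_0z(w)\le M_0+w.$$
With $1/\gamma'=1/\gamma+\varepsilon$, the hypothesis gives
$$w\ge\gamma'\big[B_0\{1-z(w)\}-2\varepsilon M_0\big]\quad\text{for all }w>0.\tag{11}$$
Put $B'=B_0-2\varepsilon M_0/a_*$. We claim that
$$w+B_0z(w)\ge B'/C(\gamma')\quad\text{for all }w>0.\tag{12}$$
We may assume that $B'>0$. The function $z$ decreases continuously from $1$ to $0$, so there is $w_*$ with $u(w_*)=u_*$. By (11), $w_*\ge\gamma'a_*B'$.

If $w\ge w_*$, Lemma 4 gives $u(w)\ge u_*w_*/w\ge v$, where $v=\gamma'\kappa B'/w$. Therefore
$$w+B_0z(w)\ge B'\{\gamma'\kappa/v+b(v)\}\ge B'/C(\gamma').$$

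If $w<w_*$, then $z(w)\ge b(u_*)$. Using (11) and $\gamma'\le1$, we get
$$w+B_0z(w)\ge B_0\{\gamma'a_*+b(u_*)\}-2\gamma'\varepsilon M_0\ge B'\{\gamma'\kappa/u_*+b(u_*)\}\ge B'/C(\gamma').$$

This proves (12), and hence $M(h)\ge(1-2\varepsilon/a_*)M_0/C(\gamma')$. Finally, (2) gives $C(\gamma')\le(\gamma/\gamma')C(\gamma)\le(1+\varepsilon)C(\gamma)$. ■

*Proof of Theorem 1:* On $\{\varepsilon_n\le1/10\}$, combine (9) with Propositions 1 and 2. On the complement, use Lemma 3. We may thus take
$$\Delta_n=c\big(\varepsilon_n+n^{-1/5}+W\,1\{\varepsilon_n>1/10\}\big).$$
By Markov's inequality, $\mathrm P(\varepsilon_n>1/10)$ decreases faster than every power of $n$, uniformly in $f$. The Cauchy–Schwarz inequality then shows that the last term is negligible in every $L^p$. ■

For the lower bound we make the criterion narrowly prefer to smooth out one frequency.

**Lemma 5.** *Fix $\delta>0$. Consider a sequence of sample sizes along which $f$, $\gamma\in[1/n,1]$ and two positive numbers $T,\beta$ may vary. Suppose that*
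$$\frac{V(1/T)}{\gamma\beta}\to(1+\delta)\kappa,\qquad\frac{B(u_\gamma/T)}{\beta\,b(u_\gamma)}\to1,\qquad\frac{B(u/T)}\beta\to b(u)\ \text{ for each }u>0.$$
*Then for every $\eta>0$ there is $\varepsilon>0$ such that, for large $n$ in the sequence, on $\{\varepsilon_n\le\varepsilon\}$,*
$$M(\hat h_\gamma)\ge\frac{1-\eta}{1+\delta}\,C(\gamma)\inf M.$$

*Proof:* The first two conditions give
$$\inf M\le M(u_\gamma/T)\le\{1+\delta+o(1)\}\,\beta/C(\gamma).$$
For each $u$, the ratio $M_\gamma(u/T)/\beta$ tends to $(1+\delta)\kappa/u+b(u)$. Letting $u\to\infty$ afterwards shows that $\inf M_\gamma\le\{1+o(1)\}\beta$.

Choose $u_1$ with $b(u_1)>1-\eta/2$. By monotonicity, the third convergence is uniform on $(0,u_1]$. Since $\kappa/u+b(u)\ge1$, we obtain
$$\inf_{u\le u_1}M_\gamma(u/T)\ge\Big\{1+\frac{\delta\kappa}{2u_1}-o(1)\Big\}\beta.$$
For small $\varepsilon$, inequality (10) therefore forces $\hat h_\gamma>u_1/T$. Thus $M(\hat h_\gamma)\ge B(u_1/T)=\{b(u_1)+o(1)\}\beta$. ■

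*Proof of Theorem 2:* For fixed $f$, the Borel–Cantelli lemma shows that $\varepsilon_n\to0$ and $\Delta_n\to0$ almost surely. All the upper bounds therefore follow from Theorem 1 and Proposition 1. For the lower bounds it suffices to verify the conditions of Lemma 5 for each $\delta>0$, and then let $\delta,\eta\to0$.

The seminorm $[g]_h=R(g-K_h*g)^{1/2}$ satisfies
$$[g]_h\le R(g)^{1/2},\qquad[g]_h\le\tfrac12h^2R(g'')^{1/2}.\tag{13}$$
For $T\ge1$, let $e_T(x)=K(x)\cos(Tx)$. Its Fourier transform is $\{k(t-T)+k(t+T)\}/2$, and $R(e_T)=R(K)(1+e^{-T^2})/2$. Concavity of $1-e^{-x}$ gives
$$|k(th)-k(Th)|\le\{1-k(Th)\}\,|t^2/T^2-1|.$$
So the $L^2$ distance between $e_T-K_h*e_T$ and $\{1-k(Th)\}e_T$ is $\lesssim\{1-k(Th)\}/T$. Consequently, uniformly in $h$,
$$[e_T]_h=\{R(K)b(Th)/2\}^{1/2}\{1+O(1/T)\}.\tag{14}$$

a) Take $T=(1+\delta)\kappa n\gamma_n/2$, which tends to infinity. Let $f=(K+e_T)/\{1+k(T)\}$ and $\beta=R(K)/2$. Then $V(1/T)=(1+\delta)\kappa\gamma_n\beta$. By (13) and (14),
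$$B(u/T)^{1/2}=\{\beta b(u)\}^{1/2}\{1+o(1)\}+O(u^2/T^2),$$
uniformly in $u$. On bounded intervals $u^2\lesssim b(u)^{1/2}$, and $u_\gamma\le u_*$. The conditions of Lemma 5 follow.

b) Write $f_*=c_*(K+\sum_jd_je_{T_j})$, with $T_j=e^{j!}$ and $d_j=j!\,T_j^{-2}$. Positivity and the stated smoothness follow from $\sum d_j<1$ and from $\sum d_jT_j^s<\infty$ for all $s<2$.

Fix $u>0$ and take $h=u/T_j$. By (13), the term $K$ and the terms of index $i<j$ contribute to $[f_*]_h$ at most
$$O\Big(T_j^{-2}\sum_{i<j}i!\Big)=o(d_j).$$
The terms of index $i>j$ contribute $O(\sum_{i>j}d_i)=o(d_j)$. By (14), $B(u/T_j)/\beta_j\to b(u)$, where $\beta_j=c_*^2d_j^2R(K)/2$. The conditions of Lemma 5 thus hold along the sample sizes
$$n_j=\Big\lceil\frac{R(K)T_j}{(1+\delta)\kappa\gamma\beta_j}\Big\rceil.\qquad■$$

The leave-$(n-m)$-out criterion mentioned in Section 2 equals
$$\frac nm\,\mathrm{CV}_{m/n}(h)-\Big(\frac1m-\frac1n\Big)U_N(h).$$
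If $m/n$ is bounded away from zero, the last term is absorbed in $\varepsilon_n$, as in the proof of Proposition 1. The minimum of the criterion is again negative, so its minimiser is at least $\underline h$. Hence (9) and Lemma 3 remain valid, and so does the proof of Theorem 2.a).

We now study the pilot estimators. Let $\chi_n$ be the empirical characteristic function. For even $s$, put
$$S_s(g)=|\hat\psi_s(g)|=\frac1{2\pi}\int t^sk(gt)|\chi_n(t)|^2dt,$$
$$Q_n(g)=gS_0(g)=\frac1{n^2}\sum_{i,j}K\Big(\frac{X_i-X_j}g\Big),\qquad I(T)=\int_{|t|\le T}|\chi_n(t)|^2dt.$$
The function $S_s$ is decreasing, $Q_n$ is increasing, $Q_n\le1$ and $I(T)\le2T$. Part b) below is a form of the concentration function inequality of Esseen (1966).

**Lemma 6.** *For even $s\ge2$ and all $g,\tau,T>0$:*

*a) $S_s(g)\lesssim g^{-s-1}Q_n(g)$.*

*b) $I(T)\asymp S_0(1/T)=TQ_n(1/T)$.*

*c) $I(T)\lesssim I(\tau)+S_s(g)\{\tau^{-s}+T^{-s}e^{g^2T^2/2}\}$.*

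*d) $I(1/g)\lesssim I(\tau)+S_s(g)\tau^{-s}$, and $I(1/g)\lesssim S_s(g)^{1/(s+1)}$.*

*e) If $1/2\le\hat\sigma\le2$, then in both recursions (5) we have $|\tilde\psi_s|\gtrsim1$ for $s\ge2$, and $g_s\lesssim n^{-1/(s+3)}$ for $s\ge0$.*

*Proof:* a) We have $t^sk(gt)\lesssim g^{-s}k(gt/2)$, and $Q_n(g/2)\le Q_n(g)$.

b) The bound $I(T)\lesssim S_0(1/T)$ is immediate. For the converse, note that
$$K(x)\lesssim\frac{4(x-\sin x)}{x^3}=\int_{-1}^1(1-|t|)^2e^{itx}dt,$$
and average over $x=T(X_i-X_j)$.

c) Let $\tau\le t\le T$. The function $t^{-s}e^{g^2t^2/2}$ is at most $e^{s/2}\tau^{-s}$ when $gt\le\sqrt s$, and it is increasing when $gt\ge\sqrt s$.

d) The first bound is trivial for $\tau\ge1/g$, and follows from c) otherwise. For the second, take $\tau=S_s(g)^{1/(s+1)}$.

e) At least $n/4$ observations lie in an interval of length $4\hat\sigma$. This follows from Chebyshev's inequality or from the definition of the quartiles, according to which quantity defines $\hat\sigma$. Hence $Q_n(1)\gtrsim1$. By b) and d), $S_s(g)\gtrsim1$ whenever $g\lesssim1$. The assertion follows by induction along (5). ■

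*Proof of Theorem 3:* Since $\hat\theta$ is scale invariant, we may take $\hat\sigma=1$.

For $\ell=1$, we have $g_0\asymp n^{-1/3}$ and $g_4\asymp n^{-1/7}$. Parts b) and d) of Lemma 6 give
$$\tilde\psi_0\le\frac{Q_n(g_4)}{g_0}\lesssim\frac{g_4}{g_0}\,I(1/g_4)\lesssim n^{4/21}\tilde\psi_4^{1/5}.$$

Now let $\ell=2$, so that $g_2\asymp n^{-1/5}$ and $g_6\asymp n^{-1/9}$. Put
$$q=Q_n(g_2),\qquad A_4=S_4(g_4)^{1/5},\qquad A_6=S_6(g_6)^{1/7},\qquad\beta=g_6A_6.$$
Then $g_4\asymp n^{-1/7}/A_6$. By parts a) and e), $1\lesssim A_6\lesssim1/g_6$, so $\beta\lesssim1$. By e), $g_0\le g_2\le g_6$ for large $n$. Part a) now gives
$$\tilde\psi_0=\frac{Q_n(g_0)}{g_0}\lesssim q\,\{nS_2(g_2)\}^{1/3}\lesssim n^{8/15}q^{4/3}.$$
Since $8/15-4/21=12/35$, it suffices to prove that
$$q^{4/3}/A_4\lesssim n^{-4/21}(\log n)^{-2/3}.\tag{15}$$

We record two facts. First, b) and the monotonicity of $Q_n$ and $S_0$ give, for every $T>0$,
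$$q\lesssim I(T)\max(1/T,g_2).\tag{16}$$
Second, d) gives $I(1/g_6)\lesssim A_6$, and hence $Q_n(g_6)\lesssim\beta$. Therefore
$$q\lesssim\beta,\qquad I(\tau)\lesssim\beta\tau\quad\text{for }\tau\ge1/g_6.\tag{17}$$

*Case 1: $A_4^5g_6^4\le A_6$.* Then $A_4g_6\lesssim1$. Take $T=g_4^{-1}\{(\log n)/10\}^{1/2}$, so that
$$T^{-4}e^{g_4^2T^2/2}\lesssim n^{-4/7+1/20}\lesssim g_6^4.$$
Apply c) with $s=4$ and $g=g_4$. The choice $\tau=1/g_6$ gives $I(T)\lesssim A_6$, and the choice $\tau=A_4$ gives $I(T)\lesssim A_4$. Thus $I(T)^{4/3}\lesssim A_4A_6^{1/3}$. By (16),
$$\frac{q^{4/3}}{A_4}\lesssim A_6^{1/3}\max(T^{-4/3},n^{-4/15})\lesssim\max\big\{n^{-4/21}(\log n)^{-2/3},\;n^{1/27-4/15}\big\}.$$
As $4/15-1/27>4/21$, this proves (15).

*Case 2: $A_4^5g_6^4>A_6$.* Then $\tau=A_4\beta^{-1/5}$ exceeds $1/g_6$. By d) and (17),
$$I(1/g_4)\lesssim\beta\tau+A_4^5\tau^{-4}=2A_4\beta^{4/5}.$$
Use (16) with $T=1/g_4$ to bound $q$, and (17) to bound $q^{1/3}$. This gives
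$$\frac{q^{4/3}}{A_4}\lesssim\beta^{17/15}\max(g_4,g_2)\lesssim\max(\beta g_4,g_2)\lesssim\max(n^{-16/63},n^{-1/5}).$$
As $16/63>1/5>4/21$, this proves (15) again. ■

*Proof of Theorem 4:* Put $x=c_Kn^{-1/5}\hat\theta$ and $r_n=n^{1/7}(\log n)^{-2/3}$. Equation (6) implies that
$$1-\hat\eta\le x,\qquad\hat\eta\asymp(1+x)^{-1/9}.\tag{18}$$
By (3), $C(\hat\gamma)\le\hat\eta^{-4}$.

Theorem 3 gives $x\lesssim r_n$ for $\ell=2$, and $x\lesssim n^{-1/105}$ for $\ell=1$. After truncation, $x\lesssim n^{-1/5}$. Since $r_n^{4/9}=n^{4/63}(\log n)^{-8/27}$, Theorem 1 yields c), d) and the upper bound in a). It remains to prove b), which also gives the lower bound in a).

Let $f=f^{[n]}$. Then
$$|\chi(t)|^2=\Pi(t)e^{-t^2/n^2},\qquad\Pi(t)=\cos^{2m^2}(t/m).$$
The function $\Pi$ has period $\pi m$. It is at most $e^{-t^2}$ for $|t|\le\pi m/2$, and at least $1/4$ for $|t|\le1$. Its integral over a period is therefore of order one.

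The law of $X_1$ converges to $N(0,1)$ and has bounded fourth moment. So $1/2\le\hat\sigma\le2$ with probability tending to one. All statements below about random quantities are meant to hold with probability tending to one.

Let $\bar S_s(g)$ be defined like $S_s(g)$, with $\chi$ in place of $\chi_n$. The triangle inequality and the bound $\mathrm E|\chi_n(t)-\chi(t)|^2\le1/n$ give, for deterministic $g$,
$$\mathrm E\big\{S_s(g)^{1/2}-\bar S_s(g)^{1/2}\big\}^2\lesssim n^{-1}g^{-s-1}.\tag{19}$$
The properties of $\Pi$ give, with constants independent of $\lambda$,
$$\bar S_s(g)\lesssim1+g^{-s-1}e^{-\pi^2g^2m^2/16},\tag{20}$$
$$\bar S_s(g)\gtrsim g^{-s-1}/m\qquad\text{if }2\pi m\le1/g\le n.\tag{21}$$
For (20), split the integral at $|t|=\pi m/2$. For (21), restrict it to $[1/g,2/g]$.

*The recursion for $\tilde\psi_4$.* For $s\ge6$ and $g=cn^{-1/(s+3)}$, the right side of (19) and the last term of (20) tend to zero, whatever $\lambda$ is. Since $S_s$ is decreasing, induction along (5) shows that $g_s\gtrsim n^{-1/(s+3)}$ and $S_s(g_s)\lesssim1$ for $s\ge6$. Hence $g_4\ge c_0n^{-1/7}$, with $c_0$ independent of $\lambda$.

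Now fix $\lambda$ so large that $\pi^2c_0^2\lambda^2/16>5/7$. Applying (19) and (20) with $s=4$ and $g=c_0n^{-1/7}$, we get $\tilde\psi_4\lesssim1$.

*The recursion for $\tilde\psi_0$.* Since $\ell\ge2$, this recursion includes the stage $s=2$, and $g_2\le cn^{-1/5}$ by Lemma 6.e). Applying (19) and (21) at $g=cn^{-1/5}$ gives $S_2(g_2)\gtrsim n^{3/5}/m$. Hence $g_0\le c'm^{1/3}n^{-8/15}$. Applying (19) and (21) again at this value gives
$$\tilde\psi_0\gtrsim n^{8/15}m^{-4/3}\asymp n^{12/35}(\log n)^{-2/3}.$$

Thus $x\gtrsim r_n$. By (18), the weight $\gamma=\max(\hat\gamma,1/n)$ is at most $\gamma_n=c\,r_n^{-5/9}$.

*The loss.* Put $\rho=n^5/m$. Summing over the periods of $\Pi$, with $b(u)\le u^4/4$, shows that $B(h)\lesssim\rho h^4$ for all $h$. Restricting the integral to $[n,2n]$ shows that $B(h)\gtrsim\rho h^4$ for $h\le1/n$. The first bound gives
$$\inf\mathrm{MISE}\lesssim n^{-4/5}\rho^{1/5},\qquad\inf M_\gamma\lesssim(\gamma n)^{-4/5}\rho^{1/5}.$$
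On $\{\varepsilon_n\le1/2\}$, inequality (10) gives $V(\hat h_\gamma)/\gamma\le3\inf M_\gamma$. Therefore
$$\hat h_\gamma\gtrsim(\gamma n\rho)^{-1/5}\ge(\gamma_nn\rho)^{-1/5}=\frac1n\Big(\frac m{\gamma_nn}\Big)^{1/5}.$$
The last quantity is $o(1/n)$, so the lower bound on $B$ applies at it. Since $B$ is increasing,
$$\mathrm{ISE}(\hat h_\gamma)\ge\tfrac12B(\hat h_\gamma)\gtrsim\rho\,(\gamma_nn\rho)^{-4/5}\gtrsim\gamma_n^{-4/5}\inf\mathrm{MISE}\asymp r_n^{4/9}\inf\mathrm{MISE}.\qquad■$$
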